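# Condensation in Depth for Multi-Layer ResNets with Homogeneous Activation Functions in the Mean-Field Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean-field theory of ResNets with 2-homogeneous activation functions explains why training can reach zero loss, but not which layers do the work. We study this question for small initialization. Although all layers start alike, the trained weights can condense: a fixed share of their second moment gathers in a fraction of the depth that vanishes with the initialization scale $\alpha$. Lie brackets between the neurons decide where. When the labels are close to the initial outputs and a finite-dimensional nondegeneracy condition holds, we prove convergence to zero loss and determine the depth profile. If two neurons are learned, the first spreads evenly, while the second occupies a boundary layer of thickness of order $1/\log(1/\alpha)$. For any number of neurons, the onset of condensation is governed by a system of Toda type. We verify the hypotheses for a squared-ReLU network. For diagonal activation functions and labels of any size, we show that the second neuron appears at a single depth.

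**Keywords:** Implicit Bias, Mean-Field, ResNet, Gradient Flow, Lie Bracket.

## 1. Introduction

A very deep and wide ResNet is described by probability measures $\rho(\cdot,t)$ on $\mathbb R^k$, one for each depth $t\in[0,1]$. Its state and loss are
$$
\partial_tZ=\int f(Z,\theta)\,\rho(d\theta,t),\quad Z(0;x)=x,\qquad E(\rho)=\tfrac12\,\mathbb E_{x\sim\zeta}\big(g(Z(1;x))-y(x)\big)^2, \tag{1}
$$
and training is the gradient flow
$$
\partial_s\rho=\nabla_\theta\cdot\Big(\rho\,\nabla_\theta\frac{\delta E}{\delta\rho}\Big). \tag{2}
$$
Ding, Chen, Li, and Wright (2021) studied (2) for universal activation functions that are 2-homogeneous in $\theta$. Under a Sard-type condition, they proved that a limit $\rho_\infty$ has zero loss if the initial support separates two spheres at just one depth. Their proof follows the second moment of the weights at that depth. Any depth will do, and the spheres can be arbitrarily small.

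This suggests a question. *Suppose every layer starts from the same distribution, on a sphere of small radius $\alpha$. At which depths does training place the weights?* That is, what is the shape of
$$
\mathcal M(t)=\int|\theta|^2\rho_\infty(d\theta,t)\;?
$$

One might expect $\mathcal M$ to be nearly constant, because all layers of the identity network receive the same gradient. This seems especially likely for labels $y=g+\varepsilon\bar y$ with $\varepsilon$ small, since the network then stays close to the identity. We show that it is false even in this case. Set $T=\log(\varepsilon/\alpha^2)$. The first three results below assume that the associated shallow network learns its neurons one at a time (Assumption 2).

- The flow converges to zero loss for all small $\varepsilon$ and large $T$ (Theorem 1).
- If two neurons are learned and their bracket pairs nontrivially with the residual, then
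$$
\frac{\mathcal M(t)}{\varepsilon}=m_1^*+m_2^*\,\frac{\Lambda e^{\Lambda t}}{e^\Lambda-1}+o(1)\quad\text{in }L^1(0,1) \tag{3}
$$
as $\varepsilon\to0$ and $T\to\infty$ at arbitrary relative speeds. Here $\Lambda$ is an explicit nonzero multiple of $\varepsilon T$. For *fixed* small $\varepsilon$, the second neuron concentrates at $t=0$ or $t=1$ as $\alpha\to0$ (Theorem 4).
- For any number of neurons, if $\varepsilon T\to\kappa$, their densities in depth solve $\partial_\sigma\partial_t\log\nu_j=\kappa\sum_iA_{ij}(\sigma)\nu_i$, where $\sigma$ is a slow training time and $A$ is a matrix of brackets (Theorem 5). For large $\kappa$ and most values of the brackets, each neuron after the first appears near a single depth (Corollary 6).
- For diagonal activation functions, the second neuron appears at a single depth without any smallness condition on the labels. Every interior depth can occur (Theorem 7).

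Sections 2 and 3 contain related work and assumptions. The rest of the paper has three parts.

– Section 4 relates the ResNet to a finite-dimensional shallow system.

– Section 5 determines how the weights are distributed in depth.

– Section 6 gives two examples, one with the activation function proposed by Ding et al.

## 2. Related Work and Perspectives

Earlier work falls into three groups: convergence of mean-field networks, small initialization, and structure across layers.

Chizat and Bach (2018) and Petit et al. (2026) prove that limits of shallow flows are optimal, and Lu et al. (2020) and Ding et al. (2021) do so for ResNets. These results assume convergence. Barboni et al. (2025) prove convergence when the initial loss is small compared with a local Polyak–Łojasiewicz constant. In our setting this constant vanishes as $\alpha\to0$, and the trajectory passes near several saddles.

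Small initialization produces long plateaus separated by short drops in the loss. This has been analyzed for linear networks (Li et al., 2021; Jacot et al., 2021), diagonal networks (Berthier, 2023; Pesme and Flammarion, 2023), and shallow ReLU networks with orthogonal data (Boursier et al., 2022; Town et al., 2026). Kumar and Haupt (2025) and Bantzis et al. (2025) treat the escape from the origin in deep homogeneous networks. The structure found in these works is sparsity or low rank within a layer.

Sander et al. (2022) and Marion et al. (2024) give conditions under which trained weights stay Lipschitz in depth. Our results show that, for 2-homogeneous blocks, such bounds cannot be uniform in $\alpha$. Esteve-Yagüe and Geshkovski (2021) obtain sparsity in depth for minimizers of an $L^1$-penalized control problem, and Jacot and Kaiser (2024) find bottlenecks in regularized leaky ResNets. Here there is no penalty, and condensation is caused by the training dynamics alone.

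The closest papers are Ding et al. (2021), whose model we use, and Kunin et al. (2025), who propose a general description of the plateaus of two-layer networks. Assumption 2 is a nondegenerate version of that description. Neither paper addresses the location of neurons in depth, and we know of no earlier result that determines it for (2).

Several tools are borrowed. The reduction to measures on a sphere is from Chizat and Bach, and the comparison with a shallow network appears in Lu et al. We track logarithmic masses as Pesme and Flammarion do, and leave saddles along unstable manifolds as Li et al. do. Identity (7) is classical in optimal control (Agrachev and Sachkov, 2004).

## 3. Assumptions and Notations

**Assumption 1.** The function $f:\mathbb R^d\times\mathbb R^k\to\mathbb R^d$ is $C^1$ with locally Lipschitz derivative. It satisfies $f(z,\lambda\theta)=\lambda^2f(z,\theta)$ for $\lambda>0$, and $|f(z,\theta)|\le C|\theta|^2(1+|z|)$. The function $g$ is $C^2$.

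Except in Section 5.4 and its proof, $\zeta$ has finite support and $y=g+\varepsilon\bar y$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\zeta)$. At every depth, the initial distribution is the dilation by $\alpha$ of a fixed probability measure $\rho_0$ on the unit sphere.

**Polar variables.** If $f(z,\theta)=\sum_bf_b(z,\theta_b)$ for a splitting of $\theta$ into blocks, then the blocks evolve as separate neurons. Fix such a splitting, possibly with one block. Let $\mathbb S$ be the disjoint union of the unit spheres of the blocks. Let $\pi$ be the probability measure on $\mathbb S$ obtained by summing the images of $|\theta_b|^2\rho_0$ under $\theta\mapsto\theta_b/|\theta_b|$. For a function on $\mathbb S$, $\nabla$ is the spherical gradient and $D$ is the derivative of its 2-homogeneous extension.

We divide squared norms by $\varepsilon$ and multiply training time by $\varepsilon$. A *particle* $(t,\xi)\in[0,1]\times\operatorname{supp}\pi$ then has a mass $a$ and a direction $w$, and the characteristics of (2) become
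$$
\partial_sa=4H_s(t,w)\,a,\qquad \partial_sw=\nabla H_s(t,w),\qquad a|_{s=0}=e^{-T},\quad w|_{s=0}=\xi. \tag{4}
$$
To define $H_s$, let $\mu_{s,t}$ be the image of $a(s,t,\cdot)\pi$ under $w(s,t,\cdot)$, and set
$$
\partial_tZ=\varepsilon\!\int\! f(Z,\omega)\,\mu_{s,t}(d\omega),\qquad \partial_tq=-\varepsilon\!\int\!\partial_zf(Z,\omega)^\top q\,\mu_{s,t}(d\omega),\qquad q(1)=\nabla g(Z(1)),
$$
$$
r=\frac{y-g(Z(1))}{\varepsilon},\qquad \Phi_s(t,\omega)=q(t)\cdot f(Z(t),\omega),\qquad H_s(t,\omega)=\langle r,\Phi_s(t,\omega)\rangle .
$$
The second moment at depth $t$ is $\varepsilon\mu_{s,t}(\mathbb S)$. The *mass* of a set of particles is the integral of $a\,d\pi\,dt$ over it.

**The shallow system.** Let $\phi(\omega)(x)=\nabla g(x)\cdot f(x,\omega)$. For $X=(m_j,\omega_j)_{j\le J}\in([0,\infty)\times\mathbb S)^J$, set $r_X=\bar y-\sum_jm_j\phi(\omega_j)$ and $H_X=\langle r_X,\phi\rangle$. The shallow system is
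$$
\dot m_j=4m_jH_X(\omega_j),\qquad \dot\omega_j=\nabla H_X(\omega_j). \tag{5}
$$

**Assumption 2 (One neuron at a time).** For some $J\ge n\ge2$, system (5) has equilibria $X^p=(m_j^p,\omega_j^p)_j$, $0\le p\le n$, with $m_j^p>0$ exactly when $j\le p$. With $r^p=r_{X^p}$ and $H^p=H_{X^p}$, the following hold.

**(S1) Nondegeneracy.** For $p<n$, each $\omega_j^p$ is a nondegenerate local maximum of $H^p$, the function $f$ is $C^2$ near $\operatorname{supp}\zeta\times\{\omega_j^p\}$, and $\phi(\omega_1^p),\dots,\phi(\omega_p^p)$ are linearly independent. Moreover $r^n=0$, and the ranges of $D\phi(\omega_j^n)$, $j\le n$, span $L^2(\zeta)$.

**(S2) No ties.** There are $0=\sigma_0<\dots<\sigma_n$ with the following property. Let $\ell_j$ be continuous, with $\ell_j(0)=-1$ and slope $4H^p(\omega_j^p)$ on $[\sigma_p,\sigma_{p+1}]$. Then $\sigma_j$ is the first zero of $\ell_j$ for $j\le n$, and $\ell_j<0$ on $[0,\sigma_n]$ for $j>n$.

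**(S3) Connections.** For $p<n$, the orbit that leaves $X^p$ with $m_{p+1}>0$ and $m_j=0$ for $j>p+1$ converges to $X^{p+1}$.

**(S4) Initialization.** The points $\omega_j^0$ are distinct, and their basins under the ascent flow of $H^0$ have positive $\pi$-measure. One of the following holds.

- (a) These basins cover $\operatorname{supp}\pi$.
- (b) For some $\lambda<\min_jH^0(\omega_j^0)$, the $\omega_j^0$ are the only critical points in $\{H^0\ge\lambda\}$, and $\ell_0(\sigma_n)<0$. Here $\ell_0$ is continuous, with $\ell_0(0)=-1$, slope $4\lambda$ on $[0,\sigma_1]$, and slope $4\max H^p$ on $[\sigma_p,\sigma_{p+1}]$ for $p\ge1$.

Case (b) allows $\pi$ to have full support, as the separation condition of Ding et al. requires. We write $m_j^*=m_j^n$.

**Remark.** The orbit in (S3) is unique up to a time shift. In the variables $\sqrt{m_j}\,\omega_j$, $j\le p$, system (5) on $\{m_j=0,\ j>p\}$ is the gradient flow of $\frac12\|r_X\|^2$. Its Hessian at $X^p$ is the form
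$$
-\sum_{j\le p}D^2H^p(\omega_j^p)[v_j,v_j]+\Big\|\sum_{j\le p}\sqrt{m_j^p}\,D\phi(\omega_j^p)v_j\Big\|^2 .
$$
Since $H^p(\omega_j^p)=0$ for $j\le p$, the first term is nonnegative and vanishes only when every $v_j$ is radial. For nonzero radial $(v_j)$, the second term is positive by (S1). The remaining directions $\omega_j$ are linearly stable and do not act on the others. Thus $X^p$ is linearly stable in $\{m_j=0,\ j>p\}$. The variable $m_{p+1}$ adds one eigenvalue, $4H^p(\omega_{p+1}^p)$, which is positive by (S2). Uniqueness follows from the unstable manifold theorem.

We do not claim that Assumption 2 is generic. It excludes, for instance, neurons that split or vanish after being learned.

Throughout, $o(1)$ refers to an arbitrary sequence with $\varepsilon\to0$ and $T\to\infty$, and is uniform in time, depth, and particle. A property that eventually holds along every such sequence holds for all $\varepsilon\le\varepsilon_0$ and $T\ge T_0$, for some $\varepsilon_0,T_0>0$.

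## 4. From the ResNet to the Shallow System

We first show that the ResNet learns the same neurons as the shallow system.

**Theorem 1.** *Let Assumptions 1 and 2 hold. For all sufficiently small $\varepsilon$ and large $T$, the flow (2) converges in $W_2$, uniformly in depth, to a limit with $E(\rho_\infty)=0$. Up to a remainder of mass at most $e^{-cT}$ at each depth, $\mu_{\infty,t}$ is a sum of $n$ measures. The $j$th is supported within $o(1)$ of $\omega_j^n$ and has mass $(m_j^*+o(1))\nu_j(t)$, where $\nu_j$ is a probability density on $[0,1]$.*

The theorem follows from a description of the whole trajectory. We add test particles $(t,\omega_j^0)$, which follow (4). Given disjoint sets of particles $C_j\supset[0,1]\times\{\omega_j^0\}$, called *clusters*, we use the following notation:

- $m_j(s)$ is the mass of $C_j$, and $\nu_j(s,\cdot)$ is its probability density in depth;
- $\omega_j(s)=w(s,0,\omega_j^0)$ and $X(s)=(m_j(s),\omega_j(s))_j$;
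- $e(s)$ is the largest diameter of the sets $w(s,C_j)$;
- $R_p(s)$ is the mass outside $C_1\cup\dots\cup C_p$.

**Proposition 2.** *There are clusters $C_1,\dots,C_J$, determined by $\varepsilon$ and $T$, and successive disjoint intervals $I_p=[s_p^-,s_p^+]$, $0\le p\le n$, with $s_n^+=\infty$, such that:*

1. *The total mass is uniformly bounded, and $\nu_j(s_0^-,\cdot)=1+o(1)$.*
2. *On $I_p$, we have $X=X^p+o(1)$, $e=o(1)$, and $R_p=o(1)$.*
3. *For $1\le p<n$, we have $|I_p|=(\sigma_{p+1}-\sigma_p+o(1))T$.*
4. *For $p<n$, the integrals $\int_{I_p}R_p\,ds$ and $\int_{s_p^+}^{s_{p+1}^-}(\varepsilon+e)\,ds$ are $o(1)$. So is $\int_{I_n}\|r\|\,ds$.*
5. *Particles outside $C_1\cup\dots\cup C_n$ satisfy $a\le e^{-cT}$ at all times.*

The intervals $I_p$ are the plateaus of the loss. The proof is in Appendix C.

**Proof of Theorem 1.** By (4), $w$ and $\log a$ move at speed at most $C\|r\|$. By item 4, they converge uniformly and change by $o(1)$ on $I_n$. Since $\|r\|$ is nonincreasing and integrable, it tends to zero. Items 2 and 5 give the decomposition, with $\nu_j=\nu_j(\infty,\cdot)$. ∎

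## 5. Condensation in Depth

### 5.1 Lie brackets and the depth profile

Define
$$
B(\omega',\omega)(x)=\nabla g(x)\cdot\big[\partial_zf(x,\omega)f(x,\omega')-\partial_zf(x,\omega')f(x,\omega)\big],\qquad A^p_{ij}=4m_i^p\big\langle r^p,B(\omega_i^p,\omega_j^p)\big\rangle. \tag{6}
$$
The expression in square brackets is the Lie bracket of the vector fields of two neurons. Let $B_{s,t}$ be defined in the same way, with $x$ and $\nabla g(x)$ replaced by $Z(t)$ and $q(t)$. Differentiating $q\cdot f(Z,\omega)$ gives
$$
\partial_tH_s(t,\omega)=\varepsilon\int\big\langle r,B_{s,t}(\omega',\omega)\big\rangle\,\mu_{s,t}(d\omega'). \tag{7}
$$

This identity explains the phenomenon. A neuron commutes with itself, so the first neuron grows at the same rate at all depths. It then tilts the growth rates of the other neurons by an amount of order $\varepsilon$, and the tilt acts for a time of order $T$.

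Homogeneity leaves no force to restore an even profile. If $\theta(s,t)$ solves the characteristic equations, then so does $\sqrt{\tau'(t)}\,\theta(s,\tau(t))$ for any increasing diffeomorphism $\tau$ of $[0,1]$, with the same outputs. Esteve et al. (2020) use a related rescaling.

**Proposition 3.** *Let $t'\le t$ and $p<n$. Over any initial subinterval $I$ of $I_p$, the quantity $\log[\nu_j(s,t)/\nu_j(s,t')]$ increases by*
$$
\varepsilon\sum_{i\le p}\big(A^p_{ij}+o(1)\big)\int_I\int_{t'}^t\nu_i(s,\tau)\,d\tau\,ds+o(1). \tag{8}
$$
*Between successive plateaus, and over $I_n$, it changes by $o(1)$. Moreover, $\nu_1=1+o(1)$ on $I_1\times[0,1]$.*

The proof is in Appendix D. The last assertion is the delicate one. Since $T$ can be arbitrarily large compared with $1/\varepsilon$, even a drift of order $\varepsilon^2$ must be excluded.

### 5.2 Fixed labels and vanishing initialization

Set $\Lambda=A^1_{1n}(\sigma_2-\sigma_1)\,\varepsilon T$.

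**Theorem 4.** *Let Assumptions 1 and 2 hold, and suppose that $A^p_{in}>0$ for $1\le i\le p<n$. For each $\delta\in(0,1)$ there are $\varepsilon_0,T_0$ such that, for all $\varepsilon\le\varepsilon_0$, $T\ge T_0$, and $t'\le t$,*
$$
\log\frac{\nu_n(t)}{\nu_n(t')}\ge(1-\delta)\Lambda(t-t')-\delta. \tag{9}
$$
*If $n=2$, the left side is also at most $(1+\delta)\Lambda(t-t')+\delta$, we have $|\log\nu_1|\le\delta$, and (3) holds.*

*If these coefficients are all negative, the inequalities hold with depth reversed and $|\Lambda|$ in place of $\Lambda$, and (3) is unchanged.*

For $n=2$, the sign hypothesis says only that $A^1_{12}\ne0$.

**Proof.** Sum the increments in Proposition 3 with $j=n$. The terms with $p\ge2$ are eventually nonnegative, up to the additive $o(1)$. Since $\nu_1=1+o(1)$ on $I_1$, the term with $p=1$ is $(1+o(1))\Lambda(t-t')+o(1)$. This proves (9), and the upper bound when $n=2$. In that case $\log\nu_1$ changes by $o(1)$ after $I_1$.

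Formula (3) is immediate along subsequences with $\Lambda$ bounded. When $\Lambda\to\infty$, substitute $x=\Lambda(1-t)$ and apply dominated convergence to $\nu_2(t)/\nu_2(1)$. The negative case is symmetric. ∎

Taking $t=t'+h$ in (9) and integrating gives
$$
\int_0^{1-h}\nu_n\,dt\le e^{\delta-(1-\delta)\Lambda h}. \tag{10}
$$
Now fix a small $\varepsilon$ and let $\alpha\to0$. The last neuron concentrates in a boundary layer of thickness $O(1/(\varepsilon\log(1/\alpha)))$. Hence $\sup_t\mathcal M(t)\ge c\varepsilon^2\log(1/\alpha)\to\infty$, while $\int_0^1\mathcal M\,dt\le C\varepsilon$.

### 5.3 Any number of neurons

We now allow brackets of arbitrary sign. Let $A_{ij}(\sigma)=A^p_{ij}$ for $\sigma\in[\sigma_p,\sigma_{p+1})$.

**Theorem 5.** *Let Assumptions 1 and 2 hold, and let $\varepsilon T\to\kappa\in[0,\infty)$. Then $\nu_j\to\nu_j^\kappa(\sigma_n,\cdot)$ uniformly for $j\le n$, where $\nu^\kappa$ is the unique solution of*
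$$
\partial_\sigma\partial_t\log\nu_j^\kappa=\kappa\sum_iA_{ij}(\sigma)\,\nu_i^\kappa,\qquad \int_0^1\nu_j^\kappa\,dt=1,\qquad \nu_j^\kappa(0,\cdot)=1. \tag{11}
$$

System (11) has the form of the two-dimensional Toda equations, with a matrix of brackets in place of a Cartan matrix.

**Proof.** Let $\mathcal N[U]=e^U/\int_0^1e^U$. Its derivative in a direction $W$ is $\mathcal N[U](W-\int W\mathcal N[U])$, so $\mathcal N$ is 2-Lipschitz from $L^\infty$ to $L^1$. For $U_j=\log[\nu_j^\kappa(\sigma,t)/\nu_j^\kappa(\sigma,0)]$, system (11) means
$$
U_j(\sigma,t)=\kappa\sum_i\int_0^\sigma A_{ij}(\sigma')\int_0^t\mathcal N[U_i(\sigma',\cdot)]\,d\tau\,d\sigma'.
$$
Picard iteration gives a unique global solution.

Parametrize each $I_p$, $p<n$, affinely by $[\sigma_p,\sigma_{p+1}]$. By Propositions 2 and 3, the logarithmic ratios for the ResNet satisfy the same equation with a uniform error $o(1)$. Gronwall's inequality gives convergence up to $s_{n-1}^+$, and the later changes are $o(1)$. ∎

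**Corollary 6.** *Fix $2\le j\le n$ and $\kappa>0$, and regard $b=A^1_{1j}$ as a free parameter in (11). When neuron $j$ appears, the variance of its depth satisfies*
$$
\int_{\mathbb R}\operatorname{Var}\big(\nu_j^\kappa(\sigma_j,\cdot)\big)\,db\le\frac1{\kappa(\sigma_2-\sigma_1)}.
$$

Thus the variance is at most $\kappa^{-1/2}$ outside a set of values of $b$ of measure $O(\kappa^{-1/2})$, whatever the other brackets are. For $j=n$, this describes the trained network.

**Proof.** Since $A^1_{11}=0$, we have $\nu_1^\kappa=1$ until $\sigma_2$. Neuron $j$ does not act on the others before $\sigma_j$. Hence
$$
\nu_j^\kappa(\sigma_j,\cdot)=\mathcal N\big[\kappa(\sigma_2-\sigma_1)bt+W(t)\big]
$$
with $W$ independent of $b$. The derivative of its mean in $b$ is $\kappa(\sigma_2-\sigma_1)$ times its variance, and the mean stays in $[0,1]$. ∎

### 5.4 Labels of arbitrary size

Condensation does not require small labels. Let $f(z,\theta)=\sum_{j=1}^k\theta_j^2F_j(z)$ satisfy Assumption 1, let $\zeta$ have compact support, and let $y$ be bounded. Start from $\theta_j=\alpha$ for all $j$ and $t$.

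Let $\rho^m$ be the network with $\theta=\sqrt m\,e_1$ at every depth, and define
$$
\Gamma_j(m,t)=-4\,\frac{\delta E}{\delta\rho}\Big|_{\rho^m}(e_j,t).
$$
By the computation that gives (7), $\gamma_j=\Gamma_j(0,t)$ and $\Gamma_1(m)=\Gamma_1(m,t)$ do not depend on $t$.

**Theorem 7.** *Suppose that:*

- *$\gamma_1>\max(0,\gamma_2,\dots,\gamma_k)$;*
- *$\Gamma_1$ has a first positive zero $\bar m$, and $\Gamma_1'(\bar m)<0$;*
- *over $j\ge2$ and $t\in[0,1]$, the ratio $\Gamma_j(\bar m,t)/(\gamma_1-\gamma_j)$ has a positive maximum $Q$, attained only at $(2,t_*)$.*

*Fix a sufficiently small $R_*>0$. For small $\alpha$, the mass $R=\sum_{j\ge2}\int_0^1\theta_j^2\,dt$ reaches $R_*$. At the first such time, $\theta_2^2\,dt$ converges weakly to $R_*\delta_{t_*}$ as $\alpha\to0$.*

The proof is in Appendix E. This theorem describes the appearance of the second neuron and makes no claim about later times.

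Every $t_*\in(0,1)$ occurs. Take $d=1$, $g(z)=z$, and $\zeta$ uniform on $\{0,10\}$, with labels $2$ and $10$. Let $F_1=1$, and let $F_2$ be a smooth bump supported in $(0,1)$ with its unique maximum at $t_*$. Then $\Gamma_1(m)=4(1-m)$, $\gamma_2=0$, and $\Gamma_2(1,t)=2F_2(t)$.

## 6. Examples

### 6.1 Squared ReLU

Take $d=1$, $g(z)=z$, and the 2-homogeneous activation function of Ding et al.,
$$
f(z,\theta)=\big[(\theta_1z+\theta_2)_+^2-(\theta_3z+\theta_4)_+^2\big]e^{-z^2}.
$$
Let $\rho_0$ be uniform on the unit sphere of $\mathbb R^4$, so that their separation condition holds at every depth. Let
$$
(x_1,x_2,x_3)=(-2,1,2),\qquad \zeta(\{x_i\})=c_0e^{2x_i^2},\qquad \bar y(x_i)=Y_ie^{-x_i^2},\qquad Y=(-4,21,22),
$$
where $c_0$ normalizes $\zeta$. The exponential factors serve to cancel the Gaussian in $f$.

**Theorem 8.** *This problem satisfies Assumption 2 with $n=J=2$, and (3) holds with $m_1^*\approx20.03$, $m_2^*\approx4.43$, and*
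$$
\Lambda=-\frac{14}{5e^4}\Big(1-\frac{20}{76+\sqrt{5314}}\Big)\,\varepsilon\log\frac{\varepsilon}{\alpha^2}.
$$
*For every sufficiently small fixed $\varepsilon$ and all sufficiently small $\alpha$, training converges to zero loss. More than one sixth of the second moment of $\rho_\infty$ lies at depths $t\le C/(\varepsilon\log(1/\alpha))$.*

The proof is in Appendix F.

### 6.2 Neurons stacked in the order of learning

Take $d=1$, $g(z)=z$, and $\zeta$ uniform on $n$ points $x_i$, with values $\bar y_1>\dots>\bar y_n>0$. Let $f=\sum_{j\le n}\theta_j^2F_j$, where $F_j\in C_c^\infty$ and $F_j(x_i)=\delta_{ij}$. Initialize all coordinates at the same positive value.

System (5) consists of the independent logistic equations $\dot m_j=\frac4nm_j(\bar y_j-m_j)$. Assumption 2 holds with $\sigma_j=n/(4\bar y_j)$. We have $A^p_{ij}=-\frac4n\bar y_i\bar y_jF_i'(x_j)$ for $i\le p<j$, and $A^p_{ij}=0$ otherwise.

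Choose $F_i'(x_{i+1})=-1/(\bar y_i-\bar y_{i+1})$, and $F_i'(x_j)=0$ for $j>i+1$. The final profiles given by (11) are
$$
\nu_1^\kappa=1,\qquad \nu_j^\kappa=\mathcal N\Big[\kappa\int_0^t\nu_{j-1}^\kappa\Big].
$$
As $\kappa\to\infty$, the rescaled density $\tilde\nu_j(x)=\kappa^{1-j}\nu_j^\kappa(1-\kappa^{1-j}x)$ tends to $e^{-x}$ locally uniformly, for each $j\ge2$. This is explicit for $j=2$. For $j\ge3$, induction gives
$$
\frac{\tilde\nu_j(x)}{\tilde\nu_j(0)}=\exp\Big(-\kappa\int_0^{x/\kappa}\tilde\nu_{j-1}\Big)\to e^{-x}.
$$
This ratio is eventually at most $e^{-\min(x,\kappa)/3}$ on $[0,\kappa^{j-1}]$, so normalization gives $\tilde\nu_j(0)\to1$.

The neurons are therefore arranged along the network in the order in which they were learned, and the $j$th occupies a fraction of order $\kappa^{1-j}$ of the depth.

## Appendix A. Introduction to Appendix

Appendix B collects basic estimates. Appendices C and D prove Propositions 2 and 3, and Appendices E and F prove Theorems 7 and 8. The positive constants $c$ and $C$ may change between lines, but do not depend on $\varepsilon$ or $T$.

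## Appendix B. Well-Posedness and Regularity Estimates

Under Assumption 1, the characteristic equations of (2) form an ODE with locally Lipschitz right side in $C([0,1]\times\operatorname{supp}\rho_0;\mathbb R^k)$. The energy identity bounds the total second moment on finite time intervals. On such intervals $|\partial_s\theta|\le C|\theta|$, so the solution is global.

Let $\mathfrak m(s)$ be the total mass, and let $\mu_s[t',t]$ be the mass between two depths. Suppose that $\mathfrak m$ is bounded and $\varepsilon\le1$. Gronwall's inequality in depth shows that $Z$ and $q$ vary by at most $C\varepsilon\mu_s[t',t]$ on $[t',t]$. Since the derivatives of $f$ and $g$ are locally Lipschitz,
$$
\|\Phi_s(t,\cdot)-\phi\|_{C^1}+\Big\|r-\bar y+\iint\phi\,d\mu_{s,t}\,dt\Big\|\le C\varepsilon\mathfrak m, \tag{12}
$$
$$
\|H_s(t,\cdot)-H_s(t',\cdot)\|_{C^1}\le C\varepsilon\mu_s[t',t]. \tag{13}
$$
Also, $\nabla H_s(t,\cdot)$ is uniformly Lipschitz.

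Let $v=D\Phi_s(t,w)^*r=2H_sw+\nabla H_s$. Then $\partial_sw=v-(w\cdot v)w$ and $\partial_s\log a=2w\cdot v$. Varying the state and adjoint equations gives, for almost every $s$,
$$
\partial_sr=-\iint D\Phi_s\,v\,d\mu_{s,t}\,dt,\qquad |\partial_sZ|+|\partial_sq|\le C\varepsilon\iint|v|\,d\mu_{s,t}\,dt. \tag{14}
$$

Let $\Delta$ be the geodesic distance between the directions of two particles at depths $t'\le t$. While $\Delta$ is small, (13) gives
$$
\dot\Delta\le C\Delta+C\varepsilon\mu_s[t',t]. \tag{15}
$$
Now let $p<n$, and suppose that $\varepsilon$ and $\|r-r^p\|$ are small. By (S1), $H_s(t,\cdot)$ is uniformly strongly concave on a fixed ball about $\omega_j^p$. For particles in that ball,
$$
\dot\Delta\le-c\Delta+C\varepsilon\mu_s[t',t]. \tag{16}
$$

## Appendix C. Proof of Proposition 2

*Step 1: Form the clusters.* Fix a small $\eta>0$ and set $s_0^-=(\sigma_1-\eta)T$. Write $\gamma_j=4H^0(\omega_j^0)$. By (S2), the largest of these is $\gamma_1=1/\sigma_1$.

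In case (S4a), let $K_j$ be a small closed ball about $\omega_j^0$. In case (S4b), let $K_j$ be the part of $\{H^0\ge\lambda\}$ in the basin of $\omega_j^0$. These sets are compact, since the basins are disjoint open sets covering $\{H^0\ge\lambda\}$.

While $\mathfrak m\le T^{-2}$, estimate (12) gives $\|H_s(t,\cdot)-H^0\|_{C^1}\le C\mathfrak m$. In case (a), all particles enter $\bigcup K_j$ in bounded time and remain there, where $4H^0\le\gamma_1$. In case (b), $4H^0\le\gamma_1$ everywhere. In both cases $\mathfrak m(s)\le Ce^{-T+\gamma_1s}$ for $s\le s_0^-$. The bound $T^{-2}$ is therefore never reached, and
$$
\|H_s(t,\cdot)-H^0\|_{C^1}\le e^{-cT}\qquad(s\le s_0^-). \tag{17}
$$

Let $C_j$ consist of the particles whose directions lie in $K_j$ at time $s_0^--\sqrt T$. Since $K_j$ is compact in the basin, they are within $o(1)$ of $\omega_j^0$ at time $s_0^-$.

Particles in no cluster occur only in case (b). Since $\lambda$ is a regular value, (17) shows that no particle leaves $\{H^0\ge\lambda\}$ before $s_0^-$. Those in no cluster therefore satisfy $H^0(w)<\lambda$ until $s_0^--\sqrt T$.

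*Step 2: The clusters start uniform in depth.* Define
$$
G_j(t,\xi)=\mathbf 1_{C_j}\,a(s_0^-)\,e^{T-\gamma_js_0^-}=\mathbf 1_{C_j}\exp\int_0^{s_0^-}\big(4H_s(t,w)-\gamma_j\big)\,ds .
$$
By (17), $\partial_sH^0(w)\ge-Ce^{-cT}$. A particle in $C_j$ has $4H^0(w)\le\gamma_j$ at time $s_0^-$, so the integrand is at most $CTe^{-cT}$ at all earlier times. Hence $G_j\le1+o(1)$.

Fix $\xi$, and let $\psi_s$ be its ascent trajectory for $H^0$. There are three cases.

- If $\xi$ is in the $j$th basin, then $\psi_s\to\omega_j^0$ exponentially. Gronwall's inequality on a bounded interval, followed by contraction, keeps $w$ within $O(e^{-cT})$ of $\psi_s$. Thus $G_j\to\exp\int_0^\infty(4H^0(\psi_s)-\gamma_j)\,ds>0$.
- If $\xi$ is in another basin, then $G_j=0$ eventually.
- Otherwise $H^0(\psi_s)<\lambda$ for all $s$. Then $\limsup G_j\le e^{-(\gamma_j-4\lambda)S}$ for every fixed $S$, so $G_j\to0$.

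Each limit is uniform in $t$. By dominated convergence, $\int G_j\,d\pi$ tends to a positive constant, uniformly in $t$. This gives $\nu_j(s_0^-,\cdot)=1+o(1)$.

*Step 3: Follow a plateau.* Let $\beta=\varepsilon+e+R_J$. While $\beta$ is small and $\mathfrak m$ is bounded, (12) gives $\|H_s(t,\cdot)-H_X\|_{C^1}\le C\beta$. Therefore
$$
\partial_s\log m_j=4H_X(\omega_j)+O(\beta),\qquad \partial_s\omega_j=\nabla H_X(\omega_j)+O(\beta). \tag{18}
$$

We argue by induction on $p$. The hypothesis is that $s_p^-/T$ tends to $\sigma_p$ (to $\sigma_1-\eta$ if $p=0$), and that at time $s=s_p^-$ we have $X=X^p+o(1)$, $e=o(1)$, and
$$
\begin{aligned}
T^{-1}\log m_j&=\ell_j(s/T)+o(1)&&(j>p),\\
T^{-1}\log a&\le\ell_j(s/T)+o(1)&&\text{on }C_j\quad(j>p),\\
T^{-1}\log a&\le\ell_0(s/T)+(\gamma_1-4\lambda)\eta+o(1)&&\text{outside all clusters.}
\end{aligned} \tag{19}
$$
Steps 1 and 2 give this for $p=0$. In case (b), $\ell_0<0$ on $[0,\sigma_n]$, since it is linear before $\sigma_1$ and increasing afterward. We choose $\eta$ so that $\max\ell_0+(\gamma_1-4\lambda)\eta<0$.

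Let $p<n$, and let $\widehat X$ denote $X$ without the masses $m_j$, $j>p$. Fix $0<\delta'\ll\delta\ll1$. Let $s_*$ be the first time after $s_p^-$ at which
$$
m_{p+1}=\delta',\qquad\text{or}\qquad|\widehat X-\widehat X^p|+e=\delta,\qquad\text{or}\qquad R_{p+1}=1/T .
$$
Before $s_*$, estimate (16) gives $e=o(1)$, and (18) gives $\partial_s\log m_{p+1}\ge c$. Hence $s_*=O(T)$ and $\int_{s_p^-}^sm_{p+1}\le Cm_{p+1}(s)$.

By the remark in Section 3, $\widehat X^p$ is linearly stable. The equation for $\widehat X$ is perturbed by $O(m_{p+1})+o(1)$, and $m_{p+1}$ is increasing. A quadratic Lyapunov function therefore gives
$$
|X(s)-X^p|\le Cm_{p+1}(s)+o(1). \tag{20}
$$
This excludes the second stopping event. It also gives $\int_{s_p^-}^{s_*}(|X-X^p|+\beta)\,ds=o(T)$.

Up to a total error $o(T)$, logarithmic masses in $C_j$ thus grow at rate $4H^p(\omega_j^p)$. Those outside the clusters grow at rate at most $4\max H^p$. Since $m_{p+1}\le\delta'$, we get $s_*\le(\sigma_{p+1}+o(1))T$, and (19) holds up to $s_*$. For $p=0$, its last line follows from Step 1, because the rate $4\lambda$ can be exceeded only during a time $(\eta+o(1))T$.

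By (S2) and the choice of $\eta$, we have $R_{p+1}\le e^{-cT}$. This excludes the third event. Hence $m_{p+1}(s_*)=\delta'$ and $s_*=(\sigma_{p+1}+o(1))T$.

*Step 4: Pass to the next plateau.* By (15) and (4), $\beta$ remains $o(1)$ on bounded intervals around $s_*$. By (18), every subsequence of $X(s_*+\cdot)$ has a further subsequence converging locally uniformly to a solution $\bar X$ of (5).

This solution has $\bar m_j=0$ for $j>p+1$, and $\bar m_{p+1}$ first reaches $\delta'$ at time zero. By (20), $|\bar X(s)-X^p|\le Ce^{cs}$ for $s\le0$. It is therefore the orbit in (S3), with its time shift fixed. This orbit is bounded, so the estimates apply on every bounded interval, and the whole sequence converges.

Choose $K\to\infty$ so slowly that $K=o(T)$, the convergence is uniform on $[-K,K]$, and $K\sup_{|s-s_*|\le K}\beta\to0$. Set $s_p^+=s_*-K$ and $s_{p+1}^-=s_*+K$.

Then $m_{p+1}(s_p^+)=o(1)$, which gives items 2–4 for this plateau. Logarithmic masses change by $O(K)=o(T)$ across the gap. Thus the induction hypothesis holds for $p+1$.

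*Step 5: Converge to zero loss.* While $|X-X^n|+e$ is small, (S1) and (12) give
$$
\iint D\Phi_sD\Phi_s^*\,d\mu_{s,t}\,dt\succeq cI .
$$
By (14), $\|r(s)\|\le\|r(s_n^-)\|e^{-c(s-s_n^-)}$, and $\|r(s_n^-)\|=o(1)$. Every $w$ and $\log a$ therefore changes by $o(1)$ in total. The smallness condition persists for all time, and the remaining assertions follow. ∎

## Appendix D. Proof of Proposition 3

*Step 1: Compare two particles.* Take particles in $C_j$ at depths $t\ge t'$, with states $(a,w)$ and $(a',w')$. Then
$$
\partial_s\log\frac a{a'}=4\big[H_s(t,w)-H_s(t',w)\big]+4\big[H_s(t',w)-H_s(t',w')\big]. \tag{21}
$$
On $I_p$, $p<n$, identity (7) and Proposition 2 show that the first term is
$$
\varepsilon\sum_{i\le p}\big(A^p_{ij}+o(1)\big)\int_{t'}^t\nu_i\,d\tau+O(\varepsilon R_p).
$$
Since $\nabla H^p(\omega_j^p)=0$, the second term is $o(1)\Delta$, where $\Delta=\operatorname{dist}(w,w')$. Integrating (16) gives
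$$
\int_I\Delta\,ds\le Ce(s_p^-)+C\varepsilon\int_I\Big(\sum_{i\le p}\int_{t'}^t\nu_i\,d\tau+R_p\Big)ds .
$$
Hence the increment of $\log(a/a')$ over $I$ is given by (8).

Between plateaus, (21) is $O(\varepsilon+e)$, and on $I_n$ it is $O(\|r\|)$. Both integrate to $o(1)$.

The mass of $C_j$ at a given depth grows by an average of the growth factors of its particles there. Our bounds are uniform over pairs of particles, so they also hold for the ratio $\nu_j(s,t)/\nu_j(s,t')$.

*Step 2: The first cluster does not drift.* Work on $I_1$. Write $\omega=\omega_1^1$, $R=R_1$, and $V(s)=\sup_{C_1}|v|$. Since $DH^1(\omega)=0$, we have $V=o(1)$. We claim that
$$
\int_{I_1}V\,ds=o(1). \tag{22}
$$
This suffices, because $|\partial_s\log a|\le2V$ on $C_1$, and $\nu_1(s_1^-,\cdot)=1+o(1)$ by Step 1.

Let $S=-D^2H^1(\omega)$ and $G=m_1^1D\phi(\omega)^*D\phi(\omega)$. By the remark in Section 3, $S$ is positive semidefinite with kernel $\mathbb R\omega$, and $S+G$ is positive definite. Let $\bar v$ be the mass-weighted mean of $v$ over $C_1$. From (14),
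$$
\partial_sr=-m_1^1D\phi(\omega)\bar v+o(1)V+O(R).
$$
Differentiate $v=D\Phi_s(t,w)^*r$, using (14), the local $C^2$ regularity of $f$, and $Sw=o(1)$. This gives
$$
\partial_sv=-Sv-G\bar v+o(1)V+O(R).
$$
The weights in the mean contribute $O(V^2)$ to $\partial_s\bar v$. Therefore
$$
\partial_s\bar v=-(S+G)\bar v+o(1)V+O(R),\qquad \partial_s(v-\bar v)=-S(v-\bar v)+o(1)V+O(R). \tag{23}
$$
These equations damp every component except $\omega\cdot(v-\bar v)$, which corresponds to moving mass between layers.

*Step 3: Control the undamped component.* Let $\hat w(t)$ be the unique maximizer of $H_s(t,\cdot)$ on a small fixed ball about $\omega$, and let $\hat H(t)$ be the maximum. By strong concavity, each particle of $C_1$ at depth $t$ satisfies
$$
|w-\hat w(t)|\le CV,\qquad 0\le\hat H(t)-H_s(t,w)\le CV^2 .
$$
The envelope theorem gives $\hat H'(t)=\partial_tH_s(t,\hat w(t))$. In (7), the function $B_{s,t}(\cdot,\hat w(t))$ is Lipschitz and vanishes at $\hat w(t)$. Hence
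$$
\int_0^1|\hat H'|\,dt\le C\varepsilon(V+R).
$$
So $H_s(t,w)$ oscillates by at most $o(1)V+CR$ over $C_1$. Since $\omega\cdot v=2H_s(t,w)+o(1)V$, we obtain
$$
|\omega\cdot(v-\bar v)|\le o(1)V+CR .
$$
Combining this with Duhamel's formula for (23) yields
$$
V(s)\le Ce^{-c(s-s_1^-)}V(s_1^-)+CR(s)+C\int_{s_1^-}^se^{-c(s-s')}\big(o(1)V+R\big)\,ds'.
$$
Integrate over $I_1$ and absorb the term $o(1)\int V$. Since $V(s_1^-)$ and $\int_{I_1}R$ are $o(1)$, this proves (22). ∎

## Appendix E. Proof of Theorem 7

Here $s$ is the original training time and $T=\log\alpha^{-2}$. Set
$$
a_j=\theta_j^2,\qquad m=\int_0^1a_1\,dt,\qquad \tau(t)=\frac1m\int_0^ta_1 .
$$
The network with velocity $a_1F_1$ is $\rho^m$, read at depth $\tau(t)$. While $m\le\bar m+1$ and $R\le1$, the other neurons change its state and adjoint by $O(R)$. Thus
$$
\partial_s\log a_j(t)=\Gamma_j(m,\tau(t))+O(R). \tag{24}
$$
Taking $j=1$ and using the Lipschitz property of $\mathcal N$ gives
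$$
\partial_s\log m=\Gamma_1(m)+O(R),\qquad|\tau(t)-t|\le C\int_0^sR. \tag{25}
$$

Let $s_1$ be the first time at which $R=T^{-2}$. For $s=\sigma T\le s_1$ with $\sigma$ bounded, (25) gives $\tau(t)=t+o(1)$. It also gives $m\to0$ for $\sigma<1/\gamma_1$, and $m\to\bar m$ for $\sigma>1/\gamma_1$. Integrating (24), we obtain, uniformly for $j\ge2$,
$$
\frac{\log a_j(t)}T=-1+\gamma_j\min\Big(\sigma,\frac1{\gamma_1}\Big)+\Gamma_j(\bar m,t)\Big(\sigma-\frac1{\gamma_1}\Big)_++o(1).
$$
The maximum of the limiting expression over $(j,t)$ crosses zero at $\sigma_*=(1+1/Q)/\gamma_1$. At $\sigma_*$ it is attained only at $(2,t_*)$. By continuity in $t$, we have $s_1/T\to\sigma_*$.

Fix a small $\delta$ and take $R_*\ll\delta$. Continue until $R=R_*$, or $s=s_1+\sqrt T$, or $|m-\bar m|+\int_0^sR=\delta$.

The logarithms change by $o(T)$ during this period. So the part of $R$ outside any fixed neighborhood of $(2,t_*)$ is exponentially small in $T$. Since $\Gamma_2(\bar m,t_*)>0$ and $R(s_1)=T^{-2}$, equation (24) gives $\dot R\ge cR$.

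Hence $\int_0^sR\le CR_*+o(1)$. By (25) and $\Gamma_1'(\bar m)<0$, we also have $|m-\bar m|\le CR_*+o(1)$. The third stopping event cannot occur, and $R$ reaches $R_*$ within time $O(\log T)$. At that time it is concentrated as claimed. ∎

## Appendix F. Proof of Theorem 8

The space $\mathbb S$ consists of a positive and a negative circle. Write $\hat x_i=(x_i,1)$ and $r(x_i)=r_ie^{-x_i^2}$. For $\vartheta\in\mathbb R^2$, let $u_i=\vartheta\cdot\hat x_i$ and $u_{i+}=\max(u_i,0)$. On the two circles,
$$
H_X=\pm c_0\sum_ir_iu_{i+}^2 .
$$
We will use the relation $4\hat x_2=\hat x_1+3\hat x_3$.

*Step 1: The initial plateau.* Let $h=\sum_iY_iu_{i+}^2$. A critical point on the circle with $h\ne0$ satisfies $h\vartheta=\sum_iY_iu_{i+}\hat x_i$. Taking inner products with the $\hat x_i$ gives
$$
\begin{aligned}
hu_1&=-20u_{1+}-21u_{2+}-66u_{3+}<0,\\
hu_2&=4u_{1+}+42u_{2+}+66u_{3+}>0,\\
hu_3&=12u_{1+}+63u_{2+}+110u_{3+}>0 .
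\end{aligned}
$$
If $h<0$, then $\vartheta=\hat x_1/\sqrt5$ and $h=-20$. If $h>0$, then $\vartheta$ is a positive combination of $\hat x_2$ and $\hat x_3$. It is then the Perron eigenvector of $21\hat x_2\hat x_2^\top+22\hat x_3\hat x_3^\top$, with eigenvalue $\lambda_1=76+\sqrt{5314}$.

Both points occur, since $h$ takes both signs. Both are nondegenerate extrema, since $h$ is locally a quadratic form with distinct eigenvalues.

Let $\omega_1^0$ be the Perron vector on the positive circle, and let $\omega_2=\hat x_1/\sqrt5$ on the negative circle. These are the only critical points with $H^0\ge\lambda:=10c_0$. The point $\omega_2$ is critical for every $H_X$, so it never moves.

*Step 2: The first connection.* The first neuron follows $\dot\vartheta=2c_0\sum_ir_iu_{i+}\hat x_i$, with $r_i=Y_i-u_{i+}^2$. Along its orbit, $\sum r_i^2<|Y|^2=941$.

The orbit starts inside the quadrant spanned by $\hat x_3$ and $\mathbf n=(-1,2)$. On the two boundary rays,
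$$
\dot\vartheta\cdot\hat x_3=6c_0\tau(37+63\tau^2)\ \text{ at }\vartheta=\tau\mathbf n,\qquad \dot\vartheta\cdot\mathbf n=6c_0\tau(21-9\tau^2)\ \text{ at }\vartheta=\tau\hat x_3 .
$$
The second quantity is positive wherever the loss bound holds, since $\tau^2\ge7/3$ would give $|r_3|\ge109/3>|Y|$. So the orbit stays in the quadrant. There $u_2\ge c|\vartheta|$, so the orbit is bounded. Its limit points are nonzero equilibria, and hence have $u_2>0$.

At any equilibrium with $u_2>0$, we have $(r_iu_{i+})_i=b(-1,4,-3)$ for some $b$. If $u_1\le0$, then $b=0$ and $u_3\ge\frac43u_2$. This is incompatible with the resulting values $u_2=\sqrt{21}$ and $u_3=\sqrt{22}$. Thus $u_1>0$, $b>0$, $u_3>\sqrt{22}$, and
$$
u_1^3+4u_1=b,\qquad u_3^3-22u_3=3b,\qquad 21u_2-u_2^3=4b .
$$
By the first two equations, $u_2=(u_1+3u_3)/4$ increases with $b$ and exceeds $\sqrt7$. The left side of the third therefore decreases with $b$. The unique solution is
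$$
b=5,\qquad\vartheta=(1,3),\qquad m_1^1=10,\qquad(r_i)=(-5,5,-3).
$$

*Step 3: The intermediate plateau.* Near $\omega_1^1$, we have $H^1=-\frac3{16}c_0(5u_1-u_3)^2$, so this maximum is nondegenerate. Since $4u_{2+}\le u_{1+}+3u_{3+}$, the same identity gives $H^1\le0$ on the whole positive circle.

On the negative circle,
$$
H^1\le5c_0(u_{1+}^2+u_{3+}^2)\le25c_0,
$$
because $|\hat x_1|^2=|\hat x_3|^2=5$ and $\hat x_1\cdot\hat x_3<0$. Near $\omega_2$ we have $H^1=5c_0u_1^2$, so $\omega_2$ is a nondegenerate global maximum.

Conditions (S2) and (S4b) now hold with
$$
\sigma_1=\frac1{4c_0\lambda_1},\qquad\sigma_2-\sigma_1=\frac{1-20/\lambda_1}{100c_0},\qquad\ell_0(\sigma_2)=-\frac{10}{\lambda_1}.
$$

*Step 4: The second connection.* The second neuron changes only the first residual, which becomes $r_1=-4-u_{1+}^2+5m_2$. Along the orbit, $\sum r_i^2<59$. Hence $u_2$ and $u_3$ stay bounded and bounded away from zero, and the orbit is bounded.

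By Step 2 and the strict decrease of the loss, no limiting equilibrium has $m_2=0$. So $r_1=0$ at such an equilibrium, and stationarity in $\vartheta$ gives $r_2=r_3=0$. The limit is therefore
$$
\vartheta=\big(\sqrt{22}-\sqrt{21},\ 2\sqrt{21}-\sqrt{22}\big),\qquad m_1^*=|\vartheta|^2,\qquad m_2^*=\tfrac15\big(4+(4\sqrt{21}-3\sqrt{22})^2\big).
$$
The first neuron can vary $r_2$ and $r_3$ independently, and the second varies $r_1$ alone. This gives the spanning condition in (S1).

*Step 5: The bracket.* The function $B(\omega_1^1,\omega_2)$ vanishes at $x_2$ and $x_3$. Near $x_1=-2$, the two vector fields are $\frac1{10}(z+3)^2e^{-z^2}$ and $-\frac15(1-2z)^2e^{-z^2}$. Thus $B(\omega_1^1,\omega_2)(x_1)=\frac75e^{-8}$, and
$$
A^1_{12}=4\cdot10\cdot c_0e^8\cdot(-5e^{-4})\cdot\tfrac75e^{-8}=-280c_0e^{-4}.
$$
This gives the stated value of $\Lambda$. Since $m_2^*/(m_1^*+m_2^*)>0.18$, the last assertion follows from Theorems 1 and 4 and estimate (10). ∎
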